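\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\bf A Posterior Averaging Information Criterion for Dependent Data with the Optimal Bias Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior averaging information criterion of Zhou (2020) corrects the leading bias of the posterior mean log-likelihood for independent data and regular models. We construct a criterion for the same target that allows dependent data and models that are misspecified, singular or non-differentiable. Suppose that the $\beta$-mixing coefficients are $O(k^{-a})$ and that the model satisfies moment and quadratic margin conditions. Then bias $o(n^{-1})$ is uniformly attainable if $a>1$, and in general it is unattainable if $a\le1$. When the data are a function of a Markov chain with this mixing rate and $a>1$, the criterion has bias $O(n^{-a+\delta})$ for any prescribed $\delta>0$. No estimator has worst-case bias $o(n^{-a})$, even in the normal location model. For regular models the penalty converges to a trace involving the long-run covariance of the score, which is Zhou's trace under independence.
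\end{abstract}

\section{Introduction}

Predictive model selection often has to resolve small differences. For nested parametric models fitted to $n$ observations, the expected out-of-sample log-likelihoods per observation may differ by only $O(n^{-1})$. The criteria of Akaike (1973) and Takeuchi (1976) are therefore designed to have bias $o(n^{-1})$. Ando (2007) and Zhou (2020) pursued the same aim for Bayesian models that are assessed over their whole posterior distribution. Zhou's posterior averaging information criterion (PAIC) is derived for independent observations and a smooth model with a unique, non-degenerate optimum.

For serially dependent data, two questions arise before a penalty can be chosen.
\begin{enumerate}
\item How much dependence can be allowed before bias $o(n^{-1})$ becomes impossible?
\item How small can the bias be at a given level of dependence, and is the answer worse for singular models?
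\end{enumerate}
We answer the first question for $\beta$-mixing processes with coefficients $O(k^{-a})$: the threshold is $a=1$. We answer the second for functions of Markov chains: for $a>1$ the best uniform bias is $n^{-a+o(1)}$, and the same rate is attained for singular models satisfying a quadratic margin condition. The fitted model need not describe the dependence. To our knowledge, neither a bias of order $o(n^{-1})$ for singular models under general mixing nor the optimal exponent was previously available.

Section \ref{sec2} reviews Kullback--Leibler criteria and their extensions to time series. Section \ref{sec3} gives the criterion, the upper and lower bounds on the bias, and the limit of the penalty. Section \ref{sec4} contains examples and Section \ref{sec5} discusses limitations. The lemmas are proved in the supplemental materials.

\section{Kullback--Leibler model selection under dependence}\label{sec2}

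Let $\mathbf y=(y_1,\dots,y_n)$ be a stretch of a strictly stationary sequence in a standard Borel space, and let $\tilde y$ be an independent draw from its marginal law. A candidate model has density $g(y|\theta)$ and prior probability $\pi$ on $\Theta\subset\mathbb R^p$. Its posterior $\Pi$ is proportional to $\prod_t g(y_t|\theta)\,\pi(d\theta)$. In a regression or autoregression, $y_t$ contains both the response and the regressors, and $g$ is a conditional density.

Write $\Pi[\varphi]=\int\varphi\,d\Pi$, $\ell_t(\theta)=\log g(y_t|\theta)$ and $\Lambda(\theta)=E\log g(\tilde y|\theta)$. The target and its in-sample version are
\[
\eta=E_{\tilde y}E_{\theta|\mathbf y}\log g(\tilde y|\theta)=\Pi[\Lambda],
\qquad \hat\eta=\frac1n\sum_{t=1}^n\Pi[\ell_t].
\]
Up to a constant common to all models, $-\eta$ is the posterior averaged Kullback--Leibler divergence. The bias of an estimator $\check\eta$ is $E(\check\eta-\eta)$.

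Theorem 3.1 of Zhou (2020) estimates the bias of $\hat\eta$ by $n^{-1}\tr(J_n^{-1}I_n)$. Here $J_n$ and $I_n$ are the empirical negative Hessian and score covariance at the posterior mode. Besides independence, it assumes (C1) two continuous derivatives on a compact $\Theta$, (C2) a unique optimal parameter and (C3) a non-singular Hessian.

For independent data, Watanabe (2010a, 2010b) obtained bias $o(n^{-1})$ in singular analytic models in which the Kullback--Leibler excess controls the variance of the log-likelihood ratio. Iba and Yano (2022) treated general losses through posterior covariances. Kariya (2026) computed the next term in the difference between that correction and leave-one-out validation for particular singular models.

For dependent data, Li, Yu and Zeng (2020) put a long-run score covariance into the penalty of a plug-in criterion for regular misspecified models. Kadhem (2026) proposed a penalty that sums posterior covariances of nearby log-likelihood terms. The guarantee stated there assumes exponential mixing and has error $O_p(n^{-1/2})$ per observation, which is larger than the penalty.

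Another approach removes a buffer around the validation data. This is the $h$-block method of Burman, Chow and Nolan (1994), who also corrected to first order for the lost training data, and the $hv$-block method of Racine (2000). Cooper et al. (2023) study such schemes for Bayesian autoregressions. For functionals of the next observation, Nakul, Muthukumar and Pananjady (2026) give a bias bound containing $\beta(h)+h/n$, where $h$ is a window length. Our construction starts from $hv$-block validation and repairs the loss of training data by repeated deletion, in the spirit of the higher-order jackknife (Schucany, Gray and Owen, 1971).

\section{Posterior averaging information criterion for dependent data}\label{sec3}

\subsection{Posterior averaging with deleted windows}

For $D\subset\{1,\dots,n\}$ let $S_D=\sum_{t\in D}\ell_t$ and $\bar\ell_D=S_D/|D|$. The posterior with $D$ deleted is a reweighting of the full posterior:
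\[
\Pi^{-D}[\varphi]=\Pi[\varphi e^{-S_D}]\big/\Pi[e^{-S_D}].
\]

Fix $N\ge0$ and integers $1\le h_0,\dots,h_N\le n/\{40(N+2)\}$. Partition $\{1,\dots,n\}$ into $M=\lfloor n/h_0\rfloor$ consecutive blocks with lengths between $h_0$ and $2h_0$. Partition it also into $N+2$ consecutive \emph{cells} whose lengths differ by at most one. Each block $T_0$ determines a \emph{layout}, as follows.

The window $W_0$ consists of the sample times within distance $h_0$ of $T_0$. It meets at most two cells. For $j=1,\dots,N$, centre a window $W_j$ of length $3h_j$ in the $j$th of the other cells, and let the test block $T_j$ be its middle third. A \emph{remainder} is a cell with all windows removed. The windows and remainders are the $2N+3$ \emph{pieces} of the layout.

Let $\A\subset\{0,\dots,N\}$ be a set of \emph{active} indices containing $0$. It may depend on the layout and on the data. With $W_K=\bigcup_{j\in K}W_j$, define
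\begin{equation}\label{est}
\nu_j=\sum_{K\subset\A\cap\{0,\dots,j-1\}}(-1)^{|K|}\,\Pi^{-W_{K\cup\{j\}}},
\qquad
\tilde\eta=\sum_{T_0}\frac{|T_0|}{n}\sum_{j\in\A}\nu_j[\bar\ell_{T_j}].
\end{equation}
The terms with $j=0$ form $hv$-block cross-validation. Each further term uses a new test block to evaluate the part of the posterior missed by the previous terms. Indeed, induction over the elements of $\A$ gives
\[
\Pi-\sum_{j\in\A}\nu_j=\Delta:=\sum_{K\subset\A}(-1)^{|K|}\,\Pi^{-W_K}.
\]
Let $\theta_0$ be a maximizer of $\Lambda$ and put $R(\theta)=\Lambda(\theta_0)-\Lambda(\theta)$. Since $\Delta$ has total mass zero, every layout satisfies
\begin{equation}\label{dec}
\sum_{j\in\A}\nu_j[\bar\ell_{T_j}]-\eta=\sum_{j\in\A}\nu_j[\bar\ell_{T_j}-\Lambda]+\Delta[R].
\end{equation}
Wide windows reduce the expectation of the first term on the right. Narrow windows reduce the second term.

\subsection{The criterion and its bias}

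Choose a measurable envelope $B(z)\ge1$ and set
\[
d(\theta,\theta')=\sup_z\frac{|\log g(z|\theta)-\log g(z|\theta')|}{B(z)}.
\]
Let $\beta(k)$ be the total variation distance between the joint law of $(y_t)_{t\le0}$ and $(y_t)_{t\ge k}$ and the product of their laws. We use three conditions, with constants $c_1,\kappa>0$, $q>2$ and $0<\gamma\le1/2$.
\begin{description}
\item[A1:] $\Theta$ is compact, $\log g(\tilde y|\theta)$ is integrable, $EB(\tilde y)^q<\infty$, and $d(\theta,\theta')\le c_1|\theta-\theta'|$.
\item[A2:] $d(\theta,\theta_0)\le c_1R(\theta)^\gamma$ on $\Theta$, and $\pi\{R\le r\}\ge r^\kappa/c_1$ for $0<r\le1$.
\item[A3:] $\beta(k)\le c_1k^{-a}$ for $k\ge1$, where $a>q/(q-2)$.
\end{description}
The case $\gamma=1/2$ is the quadratic margin condition, an envelope form of Watanabe's variance condition. It requires neither a unique optimal parameter nor a Hessian. Given A1, it holds when C1--C3 hold at an interior optimum and the prior density is positive and continuous there.

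Put
\[
s=\frac{q(a+1)}{a+q},\qquad r_n=n^{-1/(2-2\gamma)}.
\]
Then $2<s<a+1$, and $s\to a+1$ as $q\to\infty$. Constants $C$ may change from line to line. They depend only on $\Theta$, the constants and moments in A1--A3, $N$, and any exponents held fixed in the statement. The bias bounds are therefore uniform over processes sharing these quantities.

The proofs use the seminorm and normalized deviation
\[
\|\varphi\|=\sup_{\theta,\theta'}\frac{|\varphi(\theta)-\varphi(\theta')|}{d(\theta,\theta')+n^{-1/2}},
\qquad U(D)=|D|^{1/2}\|\bar\ell_D-\Lambda\|.
\]
Let $U_*$ be the maximum of $U(D)$ over the pieces of a layout.

\begin{theorem}\label{T1}
Assume A1--A3. Take $\A=\{0,\dots,N\}$ and let $h=\min_jh_j$. Then
\[
|E(\tilde\eta-\eta)|\le Ch^{-a(1-1/q)}
+C(\log n)^C\,r_n\Big\{h^{1-s/2}+\prod_{j=0}^N\big(h_j^{1/2}r_n^\gamma\big)\Big\}.
\]
In particular:
\begin{enumerate}
\item[(a)] If $\gamma=1/2$, $N=0$ and $h_0=\lceil n^{1-\epsilon}\rceil$ with $0<\epsilon<1-q/\{a(q-1)\}$, the bias is $o(n^{-1})$.
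\item[(b)] If $\gamma=1/2$, every $h_j=\lceil n^{1-\epsilon}\rceil$ with $0<\epsilon<1$, and $N+1\ge s/\epsilon$, the bias is $O(n^{-(1-\epsilon)s/2})$.
\item[(c)] For any $\gamma$, if A1 and A3 hold for arbitrarily large $q$ and $a$, and every $h_j=\lceil n^{\gamma/2}\rceil$, the bias is $O(n^{-(N+1)\gamma/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to bound the expectation of (\ref{dec}) for each layout. Put
\[
\Gamma_j(z)=\nu_j[\log g(z|\cdot)-\log g(z|\theta_0)].
\]
This function is determined by the data outside $W_j$, and $|\Gamma_j|\le CB$. For $j\ge1$ the measure $\nu_j$ has mass zero, so for $t\in T_j$,
\begin{equation}\label{gam}
\nu_j[\ell_t-\Lambda]=\Gamma_j(y_t)-E_{\tilde y}\Gamma_j(\tilde y).
\end{equation}
For $j=0$ there is an extra term $\ell_t(\theta_0)-\Lambda(\theta_0)$, which has mean zero.

By fact (F1) in the supplement, the joint law of $y_t$ and the data outside $W_j$ is within $3\beta(h_j)$ of the product law. The variation measure of the difference of these two laws is dominated by their sum. H\"older's inequality for this measure gives
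\begin{equation}\label{mix}
|E\,\nu_j[\bar\ell_{T_j}-\Lambda]|\le C\beta(h_j)^{1-1/q}.
\end{equation}

Next apply Lemma \ref{L3} with $v=\max(U_*,\log n)$ and $\varphi=R/r$. In its notation $r\le\min(1,v^2r_n)$, and
\begin{equation}\label{res}
|\Delta[R]|\le Cr\prod_{j\in\A}\delta_j,\qquad
\delta_j=\min\big\{1,\,(1+U(W_j))h_j^{1/2}r^\gamma\big\}.
\end{equation}
Every piece has at least $h$ points. By Lemma \ref{L1}(i), there is $C_0\ge1$ such that
\[
P(U_*>C_0u\log n)\le C(h^{1-s/2}u^{-s}+n^{-a-1}),\qquad u\ge1.
\]
On $\{U_*\le C_0\log n\}$, (\ref{res}) gives the product term in the theorem. On the complement, $|\Delta[R]|\le C\min(1,r_nU_*^2)$. Sum over the dyadic levels $u=1,2,4,\dots$ up to $n$, and use the constant bound above the last level. Since $s>2$, the contribution to the expectation is at most $Cr_n(\log n)^2h^{1-s/2}+Cn^{-a}$. This proves the general bound.

Statements (a)--(c) follow by substitution. For (b), note that $a(1-1/q)>(a+1)/2>s/2$. For (c), note that $h_j^{1/2}r_n^\gamma\le2n^{-\gamma/4}$.
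\end{proof}

We accordingly define the criterion
\[
\mathrm{PAIC}_{\rm dep}=-2n\tilde\eta
=-2\sum_tE_{\theta|\mathbf y}\log g(y_t|\theta)+2n(\hat\eta-\tilde\eta),
\]
to be minimized over the candidate models. It involves no derivatives or matrix inverses. The version in Theorem \ref{T1} does not require $B$ to be known.

The proofs never use the normalization of $g$. Priors proportional to $\pi_0(\theta)^n\pi(d\theta)$, as allowed by Ando (2007) and Zhou (2020), are thus covered when $g\pi_0$ satisfies the conditions: apply (\ref{est}) to $g\pi_0$ and subtract the known quantity $\Pi[\log\pi_0]$.

\subsection{The optimal bias exponent}

With all moments finite, Theorem \ref{T1}(b) gives bias exponents approaching $(a+1)/2$. The loss comes from rare long excursions of the process. An excursion can move the posterior to a region where it is very sensitive to a wide deletion. Narrow windows are then needed, but they leave the test data correlated with the training data.

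We therefore activate a narrow window only when an excursion is detected far away from it. For Markov data, the probability of detection and the local mixing coefficient multiply, and their product is about $n^{-a}$ at every scale.

Fix an integer $m\ge2$ and set
\[
\epsilon=1/m,\qquad N=m^3,\qquad h_0=\lceil n^{1-\epsilon}\rceil,\qquad
h_j=\lceil n^{1-j/N}\rceil\quad(1\le j\le N).
\]
For $j\ge1$, the pieces \emph{visible} to $j$ are $W_0,\dots,W_{j-1}$ and all remainders except the one in the cell of $W_j$. Define
\begin{equation}\label{rule}
V_j=\max_{D,D'\text{ visible to }j}\frac{\|\bar\ell_D-\bar\ell_{D'}\|}{|D|^{-1/2}+|D'|^{-1/2}},
\qquad
\A=\{0\}\cup\{j\ge1:h_j(1+V_j)^2\ge n^{1-\epsilon}\}.
\end{equation}
This rule uses only the data and the model with its envelope. Its pairwise comparisons resemble those of Lepski (1990).

\begin{theorem}\label{T2}
Assume A1 for every $q$ and A2 with $\gamma=1/2$. Suppose that $y_t$ is a fixed measurable function of $X_t$, where $(X_t)$ is a stationary Markov chain on a standard Borel space whose mixing coefficients satisfy $\beta(k)\le c_1k^{-a}$ with $a>1$. If $m\ge100a$, the estimator (\ref{est}) with the rule (\ref{rule}) satisfies, for $n\ge C$,
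\[
|E(\tilde\eta-\eta)|\le Cn^{-a+3a/m}.
\]
\end{theorem}

The chain may be unobserved. Noisy observations are covered by including them in the state.

\begin{proof}
The mixing coefficients of $(y_t)$ are at most those of $(X_t)$, so A3 holds for all large $q$. Fix a layout. We treat the two terms of (\ref{dec}) in turn.

\emph{The test terms.} For $j=0$, (\ref{mix}) with $q$ large gives the bound $Cn^{-a+(a+1)\epsilon}$. Let $j\ge1$. The triangle inequality gives $V_j\le U_*$, so Lemma \ref{L1}(ii) yields
\begin{equation}\label{act}
P(j\in\A)\le Cn^\epsilon(h_j/n^{1-\epsilon})^a.
\end{equation}
None of $V_1,\dots,V_j$ uses the data in $W_j$. Hence $\Gamma_j$ is still determined by the data outside $W_j$, and (\ref{gam}) holds. Moreover, the event $\{j\in\A\}$ is determined by the data outside the entire cell of $W_j$.

Fix $t\in T_j$, and let $t_-$ and $t_+$ be the two times adjacent to $W_j$. By the Markov property, the conditional law of $X_t$ given all states outside $W_j$ depends only on $(X_{t_-},X_{t_+})$. Let $\psi=\psi(X_{t_-},X_{t_+})\in[0,1]$ be its total variation distance from the stationary law. By (F1), $E\psi\le3\beta(h_j)$.

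The times $t_\pm$ are at least $n/\{4(N+2)\}$ away from every other cell. A second use of (F1), together with (\ref{act}), gives
\[
E[\mathbf 1_{\{j\in\A\}}\psi]\le P(j\in\A)\,E\psi+Cn^{-a}\le Cn^{-a+(a+1)\epsilon}.
\]
Condition (\ref{gam}) on the states outside $W_j$, and split $\Gamma_j(z)$ according to whether $B(z)\le n^\epsilon$. As $B$ has all moments,
\begin{align*}
\big|E\{\mathbf 1_{\{j\in\A\}}\nu_j[\ell_t-\Lambda]\}\big|
&\le Cn^\epsilon E[\mathbf 1_{\{j\in\A\}}\psi]+CE[B(\tilde y)\mathbf 1_{\{B(\tilde y)>n^\epsilon\}}]\\
&\le Cn^{-a+(a+2)\epsilon}.
\end{align*}
Averaging over $t$ and summing over $j$ bounds the expectation of the first term of (\ref{dec}).

\emph{A good event.} Put $\lambda=n^{\epsilon/10}$ and $k=\lceil10am\rceil$. Call a piece \emph{bad} if $U(D)>\lambda$. By Lemma \ref{L1}(ii) with $\tau=\epsilon/10$, each piece is bad with probability at most $Cn^{-\epsilon/10}$. By (F1), any $k$ given pieces at mutual distances of order $n$ are all bad with probability at most $Cn^{-k\epsilon/10}+Cn^{-a}\le Cn^{-a}$. This applies to windows among $W_1,\dots,W_N$, and to remainders in cells of equal parity.

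Lemma \ref{L1}(ii) also bounds $P(U_*>n^{1/2-\epsilon})$ by $Cn^{-a+(2a+1)\epsilon}$. Outside an event of this order of probability, the following therefore hold:
\begin{itemize}
\item at most $k-1$ of $W_1,\dots,W_N$ are bad;
\item at most $2k-2$ remainders are bad;
\item $U_*\le n^{1/2-\epsilon}$.
\end{itemize}
Since $|\Delta[R]|\le C$ always, it remains to show that $|\Delta[R]|\le Cn^{-a}$ when these hold.

\emph{The residual term.} Let $D_*$ be a piece maximizing $|D|^{1/2}U(D)$, and put
\[
v_*=(|D_*|/n)^{1/2}U(D_*),\qquad v=\max(v_*,6\lambda),\qquad
h_*=\begin{cases}n,&v_*\le6\lambda,\\ n/U(D_*)^2=|D_*|/v^2,&v_*>6\lambda.\end{cases}
\]
In both cases $n^{2\epsilon}\le h_*\le n$ and $v^2h_*\le36\lambda^2n$. Consider the indices $j$ with
\begin{equation}\label{range}
h_*n^{-0.9\epsilon}\le n^{1-j/N}\le h_*n^{-0.6\epsilon}.
\end{equation}
They lie in $\{1,\dots,N\}$, and there are at least $0.3m^2-1$ of them. We claim that all but at most one are active. If $v_*\le6\lambda$, this is immediate from $h_j\ge n^{1-\epsilon}$.

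Suppose that $v_*>6\lambda$. If $D_*$ is a remainder, it is visible to all indices but at most one. If $D_*=W_0$, it is visible to all. If $D_*=W_i$ with $i\ge1$, then (\ref{range}) gives $h_j\le2h_*\le|W_i|/18<h_i$. Thus $j>i$, and $D_*$ is again visible.

Each $j$ also sees $N+1>2k-2$ remainders, so it sees a remainder $G$ that is not bad. When $D_*$ is visible, $|D_*|\le2|G|$ and the triangle inequality give
\[
U(D_*)\le(1+\sqrt2)V_j+\sqrt2\,\lambda\le3(V_j+\lambda).
\]
As $U(D_*)\ge v_*>6\lambda$, we get $V_j\ge U(D_*)/6$. Hence $h_jV_j^2\ge n^{1-0.9\epsilon}/36\ge n^{1-\epsilon}$ for large $n$, proving the claim.

At least $0.3m^2-1-k\ge10am$ indices in (\ref{range}) are therefore active and have a window that is not bad. Lemma \ref{L3} holds for every sample, so (\ref{res}) applies with the random set $\A$ and the present $v$. Here $r\le v^2/n$, and each of these indices has
\[
\delta_j\le2\lambda(h_jv^2/n)^{1/2}\le C\lambda^2n^{-0.3\epsilon}=Cn^{-\epsilon/10}.
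\]
Thus $|\Delta[R]|\le Cn^{-a}$. Since $a>1$, both $a+2$ and $2a+1$ are less than $3a$, and the theorem follows.
\end{proof}

The exponent cannot be improved. Consider the model $N(\theta,1)$ with the uniform prior on $[-2,2]$. Let $\mathcal P_a$ be the class of processes $y_t=x_t+e_t$ in which $x_t\in\{0,1\}$ is a function of a stationary finite-state Markov chain with $\beta(k)\le k^{-a}$, and the $e_t$ are independent $N(0,1)$ variables, independent of the chain.

Take $B(z)=|z|+2$. Then $d(\theta,\theta')\le|\theta-\theta'|$ and $R(\theta)=(\theta-\mu)^2/2$, where $\mu=E\tilde y\in[0,1]$. Adding $e_t$ to the state does not change $\beta(k)$ for $k\ge1$. So for $a>1$ the hypotheses of Theorem \ref{T2} hold uniformly on $\mathcal P_a$.

\begin{theorem}\label{T3}
For every $a>0$ there is $c>0$ such that, for all large $n$, every estimator $\check\eta$ that is integrable under each $P\in\mathcal P_a$ satisfies
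\[
\sup_{P\in\mathcal P_a}|E_P(\check\eta-\eta)|\ge cn^{-a}.
\]
Hence uniform bias $o(n^{-1})$ is impossible for $a\le1$, and for $a>1$ the minimax bias over $\mathcal P_a$ is $n^{-a+o(1)}$.
\end{theorem}

\begin{proof}
Consider a chain on $\{0,1,\dots,3n\}$. From $0$ it moves to $1$ with probability $\tau=c_0n^{-a-1}$ and otherwise stays. It moves deterministically along $1\to2\to\cdots\to3n\to0$. Every non-zero state has stationary probability $\varrho=\tau/(1+3n\tau)$.

From any state, the chain is at $0$ after $3n$ steps with probability at least $1-3n\tau\ge1/2$, if $c_0\le1/6$. So each run of $3n$ steps at least halves total variation distances. The expression in (F3) is at most $6n\tau$ at $k=0$. Therefore
\[
\beta(k)\le6n\tau\,2^{-\lfloor k/(3n)\rfloor}\le k^{-a}\qquad(k\ge1),
\]
provided $c_0$ is small enough in terms of $a$.

For $i=1,2$, set $x_t=\mathbf 1\{1\le X_t\le in\}$ and let $Q_i$ be the resulting law of $\mathbf y$. All runs of zeros or ones have length at least $n$, so $(x_1,\dots,x_n)$ has at most one switch. Every pattern with exactly one switch has probability $\varrho$, for both values of $i$. The all-one pattern has probability $(in-n+1)\varrho$. Put $\omega=n\varrho$, and let $P_0$ and $P_1$ be the laws of independent $N(0,1)$ and $N(1,1)$ samples. Then, exactly,
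\begin{equation}\label{lin}
Q_2-Q_1=\omega(P_1-P_0).
\end{equation}
All four laws come from $\mathcal P_a$. The marginal mean under $Q_i$ is $i\omega$, and $Q_i$ is within $3\omega$ of $P_0$ in total variation.

Let $\bar\theta=\Pi[\theta]$ and $Z=\check\eta+\{\log(2\pi)+y_1^2+\Pi[\theta^2]\}/2$. The bias under $P$ is
\[
b(P)=E_PZ-\mu(P)E_P\bar\theta.
\]
The statistic $Z$ cancels in the combination prescribed by (\ref{lin}):
\begin{align*}
b(Q_2)-b(Q_1)-\omega\{b(P_1)-b(P_0)\}
&=\omega\{E_{P_1}\bar\theta+E_{Q_1}\bar\theta-2E_{Q_2}\bar\theta\}\\
&=\omega\{E_{P_1}\bar\theta-E_{P_0}\bar\theta\}+O(\omega^2).
\end{align*}
The posterior is $N(\bar y,1/n)$ restricted to $[-2,2]$, so $E_{P_1}\bar\theta-E_{P_0}\bar\theta\to1$. The left side is at most $4\sup_P|b(P)|$, and $\omega\sim c_0n^{-a}$. This proves the lower bound. The matching upper bound is Theorem \ref{T2} with $m$ arbitrarily large.
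\end{proof}

\subsection{The limit of the penalty}

A bias correction could reduce the bias at the cost of large random fluctuations. The next theorem shows that the higher-order terms are negligible in probability on the scale of the penalty. It also identifies the connection with PAIC.

Call the model \emph{regular} if the following hold. The maximizer $\theta_0$ is unique and interior. Near $\theta_0$, $\log g(z|\cdot)$ has continuous second derivatives bounded by a multiple of $B(z)$. The matrix $J=-E\nabla^2\ell_1(\theta_0)$ is non-singular, and the prior has a density that is positive and continuous at $\theta_0$. In this case write
\[
\xi_t=\nabla\ell_t(\theta_0),\qquad I_\infty=\sum_{k\in\mathbb Z}E(\xi_0\xi_k').
\]

\begin{theorem}\label{T4}
Consider either the setting of Theorem \ref{T1}(a) with $\epsilon$ small enough, or that of Theorem \ref{T2} with $m$ large enough. Then
\begin{equation}\label{cov}
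n(\hat\eta-\tilde\eta)=\sum_{T_0}\Cov_\Pi(S_{T_0},S_{W_0})+o_p(1).
\end{equation}
If the model is regular, both sides converge in probability to $\tr(J^{-1}I_\infty)$.
\end{theorem}

\begin{proof}
Fix an admissible $q$ and require $\epsilon<(1-3\epsilon)(s/2-1)$. Write $\lesssim$ for an inequality up to a constant times a power of $\log n$.

There are $M\le n^\epsilon$ layouts. Apply Lemma \ref{L1}(i) with $u=1$ and with $u=(n/|D|)^{1/2}$, and take a union bound. With probability tending to one, in every layout,
\begin{itemize}
\item $U(D)\le C\log n$ for all pieces and test blocks with $|D|\ge n^{1-3\epsilon}$;
\item $|D|^{1/2}U(D)\le Cn^{1/2}\log n$ for all pieces.
\end{itemize}
Under the rule (\ref{rule}) we may also assume that no index with $h_j<n^{1-3\epsilon}$ is active. By (\ref{act}), this fails with probability $O(n^{2\epsilon(1-a)})$.

On this event apply Lemmas \ref{L2} and \ref{L3} with $v=C\log n$, so that $r\lesssim1/n$, and put $w=1+R/r$. An active $j\ge1$ sees only pieces with at least $n^{1-3\epsilon}$ points. Hence $V_j\lesssim1$, and so $h_0\lesssim h_j$. For every active $j$, the definition of $\delta_j$ and (\ref{basic}) give
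\begin{equation}\label{sizes}
\delta_j\lesssim(h_j/n)^{1/2},\qquad
|S_D-S_D(\theta_0)|\lesssim(h_j/n)^{1/2}w\quad\text{for }D=T_j,\,W_j.
\end{equation}
Under (\ref{rule}), indices $0$ and $1$ are always active. Lemma \ref{L3} therefore gives
\[
n|\nu_1[\bar\ell_{T_1}]|\lesssim(h_0/h_1)^{1/2},\qquad
n|\nu_j[\bar\ell_{T_j}]|\lesssim(h_0/h_j)^{1/2}(h_1/n)^{1/2}\quad(j\in\A,\ j\ge2).
\]
These bounds tend to zero at a polynomial rate. In either setting we thus have
\[
n(\hat\eta-\tilde\eta)=\sum_{T_0}(\Pi-\Pi^{-W_0})[S_{T_0}]+o_p(1).
\]
By the second part of Lemma \ref{L3}, replacing the summands by covariances causes a total error $\lesssim M(h_0/n)^{3/2}\le(h_0/n)^{1/2}$. This proves (\ref{cov}). The regular case is Lemma \ref{L4}.
\end{proof}

For independent data $I_\infty=E(\xi_0\xi_0')$, and the limit is that of Zhou's penalty. For dependent data it is the long-run trace familiar from Li, Yu and Zeng (2020). The sum in (\ref{cov}) is a block version of the banded penalty of Kadhem (2026), with a growing bandwidth.

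\section{Examples}\label{sec4}

\subsection{A case with closed-form bias}

Fit $N(\theta,\sigma_A^2)$ to a stationary Gaussian first-order autoregression with marginal variance $\sigma_T^2$ and lag-one correlation $\rho$. With a flat prior on $\mathbb R$, direct calculation gives
\[
nE(\hat\eta-\eta)=\frac{n\Var(\bar y)}{\sigma_A^2}\to\frac{\sigma_T^2}{\sigma_A^2}\,\frac{1+\rho}{1-\rho},
\qquad
E\tr(J_n^{-1}I_n)=\frac{E\sum_t(y_t-\bar y)^2}{(n-1)\sigma_A^2}\to\frac{\sigma_T^2}{\sigma_A^2}.
\]
At $\rho=0.8$, the penalty derived under independence is too small by a factor of nine. If $\theta$ is restricted to a compact interval with the true mean in its interior, Theorems \ref{T1}, \ref{T2} and \ref{T4} apply. The new penalty converges in probability to the first of the two limits.

\subsection{Singular and non-smooth models}

In reduced-rank regression, $y_t=(x_t,z_t)$ and the working model is $z_t|x_t\sim N(FGx_t,\mathrm{Id})$. Let $\theta=(F,G)$ have the uniform prior on a box. Suppose that $E(x_tx_t')$ is non-singular and that the population least-squares coefficient $\Phi$ equals $F_0G_0$ for some point of the box. The errors may be heteroscedastic and serially correlated. With $B=1+|x|^2+|z|^2$,
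\[
d(\theta,\theta_1)\le C|FG-F_1G_1|,\qquad
R(\theta)=\tfrac12\tr\{(FG-\Phi)E(x_tx_t')(FG-\Phi)'\}.
\]
Given the moments of $B$, A1 and A2 hold with $\gamma=1/2$ and $\kappa=p/2$, whatever the rank of $\Phi$. Conditions C2 and C3 fail when $(F_0,G_0)$ is interior.

The Laplace location model violates C1. Take a uniform prior on a compact interval with the median in its interior. Then A1 and A2 hold with $B=1$ and $\gamma=1/2$ if the data are integrable and have a positive continuous density at the median.

Finally, the one-parameter example of Watanabe (2010b, Section 5) violates his variance condition and has $R(\theta)=\theta^4/2$. With a uniform prior on $[-1,1]$, it satisfies A1 and A2 with $\gamma=1/4$. Theorem \ref{T1}(c) covers it for geometrically mixing data with the same marginal law.

\section{Discussion and concluding remarks}\label{sec5}

The criterion keeps the target of PAIC and removes independence, differentiability, identifiability and non-singularity from its hypotheses. For Markov data under a quadratic margin, the mixing rate alone determines the best worst-case bias exponent.

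The results have several limits. Our moment and prior-mass assumptions are explicit, whereas Zhou's theorem lists none, and Theorem \ref{T2} needs high moments. Condition A2 allows many optimal parameters but only one optimal density. The Markov property enters only through the function $\psi$ in the proof of Theorem \ref{T2}. Without it, and with all moments finite, we have shown only that the optimal exponent lies between $(a+1)/2$ and $a$.

The number of windows in Theorem \ref{T2} is very large, so that result describes what is attainable asymptotically. For applications, Theorem \ref{T1} with a few windows is the natural choice, although we have not studied it numerically. All of our optimality statements concern bias and not mean squared error.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Lemmas for the proofs of the theorems}

\subsection*{Notation and standard facts}

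Condition A1 makes $R$ bounded. By A2 and the definition of $U$,
\begin{equation}\label{basic}
\big|S_D(\theta)-S_D(\theta_0)+|D|R(\theta)\big|\le C|D|^{1/2}U(D)\{R(\theta)+1/n\}^\gamma.
\end{equation}
We use the following standard facts.
\begin{description}
\item[(F1)] The joint law of $i$ successive stretches, separated by at least $k$ time steps, is within $(i-1)\beta(k)$ of the product of their laws. This follows by induction from the definition; see Yu (1994). By the triangle inequality, the joint law of a middle stretch and the pair of stretches on its two sides is within $3\beta(k)$ of the product of those two laws.
\item[(F2)] If $Y$ and $Y'$ are functions of stretches at least $k$ apart, then $|\Cov(Y,Y')|\le C\beta(k)^{1-2/q}\|Y\|_{L^q}\|Y'\|_{L^q}$ (Davydov, 1968).
\item[(F3)] A stationary Markov chain with kernel $P$ and stationary law $\varpi$ has $\beta(k)=\int\|P^k(x,\cdot)-\varpi\|_{TV}\,\varpi(dx)$ (Davydov, 1973).
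\item[(F4)] Let $Y_t$ be a fixed centred function of $y_t$ with a finite $q$th moment, and suppose that $\sum_k\beta(k)^{1-2/q}<\infty$. Then $k^{-1/2}\sum_{t=1}^kY_t$ converges in law to a possibly degenerate normal distribution, and its variance converges to the variance of the limit (Ibragimov, 1962).
\end{description}

\subsection*{Proofs of the lemmas}

The first lemma is a uniform inequality of Fuk--Nagaev type. Its truncation levels follow Rio (2017, Chapter 6). It applies to all pieces and test blocks.

\begin{lemma}\label{L1}
Assume A1 and A3. Let $D\subset\{1,\dots,n\}$ be non-empty and lie in an interval of length at most $2|D|$.
\begin{enumerate}
\item[(i)] For each $b>0$ there is $C$ such that, for $u\ge1$,
\[
P\{U(D)>Cu\log n\}\le C(|D|^{1-s/2}u^{-s}+n^{-b}).
\]
\item[(ii)] If $B$ has all moments, then for each $\tau>0$ there is $C$ such that $P\{U(D)>u\}\le Cn^\tau u^{-2a}$ for $0<u\le n^{1/2}$.
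\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $l=|D|$, $x=ul^{1/2}$, $A=x^{a/(a+q)}$ and $k=\lceil x^{q/(a+q)}\rceil$, so that $Ak\le2x$. The quantity $l^{1/2}U(D)$ is the supremum of $|\sum_{t\in D}\{f(y_t)-Ef(y_t)\}|$ over the functions
\[
f(z)=\frac{\log g(z|\theta)-\log g(z|\theta')}{d(\theta,\theta')+n^{-1/2}}.
\]
These satisfy $|f|\le B$ and are Lipschitz in $(\theta,\theta')$ with constant $Cn^{1/2}B$.

The supremum for the parts $f\mathbf 1_{\{B>A\}}$ has expectation at most $ClA^{1-q}$. It exceeds $x$ with probability at most $ClA^{1-q}/x=Clx^{-s}$.

For the parts $f\mathbf 1_{\{B\le A\}}$, the supremum is at most $4x$ if $l\le k$. Suppose that $l>k$. Replace $\Theta^2$ by an $n^{-2}$-net with at most $Cn^{4p}$ points, which changes the supremum by at most $Cx$. Cut the interval containing $D$ into at most $3l/k$ blocks of length $k$, the last possibly shorter.

Treat odd and even blocks separately. By (F1), replacing either family by independent blocks changes the probability of any event by at most $3(l/k)\beta(k)\le Clx^{-s}$. This cost is paid once for the whole net.

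Each centred block sum is bounded by $4x$. By (F2) and A3, the variances of these sums total at most $Cl\le Cx^2$. For large $C'$, Bernstein's inequality bounds the probability of a deviation above $C'x\log n$ by $2n^{-C'/C}$ at each point of the net. A union bound with $C'$ large proves (i), since $lx^{-s}=l^{1-s/2}u^{-s}$.

(ii) The claim is trivial for $u\le C\log n$. Fix a small $\tau'>0$. With probability at least $1-Cn^{-a}$ we have $\max_tB(y_t)\le n^{\tau'}$, and then $U(D)\le Cn^{\tau'}l^{1/2}$. As $n^{-a}\le u^{-2a}$, we may assume $l\ge u^2n^{-2\tau'}/C$. Part (i) now gives
\[
P\{U(D)>u\}\le C(\log n)^sn^{\tau'(s-2)}u^{2-2s}+Cn^{-a}.
\]
Finally $u^{2-2s}\le n^{a+1-s}u^{-2a}$. Take $\tau'$ small and $q$ large.
\end{proof}

The next two lemmas hold for every sample. Fix a layout and a number $v\ge\log n$ such that $|D|^{1/2}U(D)\le vn^{1/2}$ for every piece. Set
\[
r=\min\{1,(vn^{-1/2})^{1/(1-\gamma)}\},\qquad w=1+R/r.
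\]
Then $1/n\le r\le1$. The first of the two lemmas is a version of the usual prior-mass argument (Ghosal, Ghosh and van der Vaart, 2000).

\begin{lemma}\label{L2}
Under A1 and A2, $\Pi^{-W_K}[e^{w/4}]\le C$ for every $K\subset\{0,\dots,N\}$.
\end{lemma}

\begin{proof}
If $r=1$, this follows from the boundedness of $R$. Otherwise $vn^{1/2}=nr^{1-\gamma}$ and $nr\ge v^2\ge\log n\ge1$.

The retained set $D$ is a union of pieces and has at least $n/2$ points. Let $H=S_D-S_D(\theta_0)$. Summing (\ref{basic}) over these pieces and using Young's inequality gives
\[
H\le-nR/2+Cnr^{1-\gamma}(R+1/n)^\gamma\le-nR/4+Cnr.
\]
Similarly, $H\ge-Cnr$ on $\{R\le1/n\}$. By A2 this set has prior mass at least $e^{-Cnr}$. Hence $\Pi^{-W_K}[e^{nR/4}]\le e^{Cnr}$. Jensen's inequality with exponent $1/(nr)\le1$ finishes the proof.
\end{proof}

\begin{lemma}\label{L3}
Assume A1 and A2, and put $\delta_j=\min\{1,(1+U(W_j))h_j^{1/2}r^\gamma\}$. If $|\varphi|\le w$ and $K_1,K_2\subset\{0,\dots,N\}$ are disjoint, then
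\[
\Big|\sum_{K\subset K_1}(-1)^{|K|}\,\Pi^{-W_{K\cup K_2}}[\varphi]\Big|\le C\prod_{j\in K_1}\delta_j.
\]
There is also a constant $\delta_*>0$ such that, if $\delta_0\le\delta_*$,
\[
\big|\Pi[\varphi]-\Pi^{-W_0}[\varphi]-\Cov_\Pi(\varphi,S_{W_0})\big|\le C\delta_0^2.
\]
\end{lemma}

\begin{proof}
Let $H_j=S_{W_j}-S_{W_j}(\theta_0)$. If $\delta_j<1$, then $h_jr\le h_jr^{2\gamma}\le\delta_j^2$. So (\ref{basic}) gives $|H_j|\le C_1\delta_jw$.

Suppose first that $\delta_j\le\delta_*<1$ for all $j\in K_1$. With $Q=\Pi^{-W_{K_2}}$, consider
\[
\Psi(z)=\frac{Q[\varphi\exp(-\sum_{j\in K_1}z_jH_j)]}{Q[\exp(-\sum_{j\in K_1}z_jH_j)]},
\qquad z_j\in\mathbb C,\quad|z_j|\le2\delta_*/\delta_j.
\]
On this polydisc the exponent has modulus at most $\tau w$, where $\tau=2(N+1)C_1\delta_*$. By Lemma \ref{L2}, we can fix $\delta_*$ so that $\tau\le1/8$ and $\tau Q[we^{w/8}]\le1/2$. The denominator is then within $1/2$ of $1$. Thus $\Psi$ is holomorphic and $|\Psi|\le C$.

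At the indicator vector of $K$, $\Psi$ equals $\Pi^{-W_{K\cup K_2}}[\varphi]$. Up to sign, the alternating sum is therefore the integral of $(\prod_{j\in K_1}\partial_j)\Psi$ over the unit cube. Every point of the cube is the centre of a polydisc with radii $\delta_*/\delta_j$ inside the domain. Cauchy's estimate gives the first bound.

In general, expand the sum over the indices with $\delta_j>\delta_*$, absorbing the deleted ones into $K_2$. Apply the case just proved to each term. Each such index costs a factor $2\le2\delta_j/\delta_*$.

For the second bound take $K_1=\{0\}$ and $K_2=\emptyset$. Then $\Psi'(0)=-\Cov_\Pi(\varphi,S_{W_0})$, and $|\Psi''|\le C\delta_0^2$ on $[0,1]$. Taylor's theorem completes the proof.
\end{proof}

\begin{lemma}\label{L4}
In the regular case of Theorem \ref{T4}, $\sum_{T_0}\Cov_\Pi(S_{T_0},S_{W_0})\to\tr(J^{-1}I_\infty)$ in probability.
\end{lemma}

\begin{proof}
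Constants here may depend on the regular model. We have $E\xi_t=0$, $|\xi_t|\le CB(y_t)$ and $R(\theta)\ge|\theta-\theta_0|^2/C$. Put $\xi_D=\sum_{t\in D}\xi_t$ and $B_D=\sum_{t\in D}B(y_t)$. Taylor's theorem near $\theta_0$, and A1 elsewhere, give
\[
|S_D(\theta)-S_D(\theta_0)-\xi_D'(\theta-\theta_0)|\le CB_D|\theta-\theta_0|^2.
\]
On the event used in the proof of Theorem \ref{T4}, Lemma \ref{L2} gives $\Pi[|\theta-\theta_0|^4]\lesssim n^{-2}$. Let $\Sigma=\Cov_\Pi(\theta)$. By (\ref{sizes}) and the Cauchy--Schwarz inequality,
\[
\sum_{T_0}\big|\Cov_\Pi(S_{T_0},S_{W_0})-\xi_{T_0}'\Sigma\,\xi_{W_0}\big|
\lesssim\sum_{T_0}\Big\{\Big(\frac{h_0}n\Big)^{1/2}\frac{B_{W_0}}n+\frac{B_{W_0}^2}{n^2}\Big\}.
\]
The sum on the right has expectation $O\{(h_0/n)^{1/2}\}$. It remains to show that $n\Sigma\to J^{-1}$ and $\hat I:=n^{-1}\sum_{T_0}\xi_{W_0}\xi_{T_0}'\to I_\infty$ in probability.

Let $\zeta_n=n^{-1/2}\sum_t\xi_t=O_p(1)$. By the uniform ergodic theorem, the averaged Hessian converges uniformly near $\theta_0$. The centred log-likelihood at $\theta_0+n^{-1/2}u$ is thus $\zeta_n'u-u'Ju/2+o_p(1)$, uniformly for bounded $u$. With probability tending to one, it is at most $\zeta_n'u-|u|^2/C$ as long as $\theta$ stays in a fixed small ball about $\theta_0$. By Lemma \ref{L2}, the posterior mass outside this ball is smaller than any power of $1/n$. Dominated convergence for the moments of $u$ of orders $0$, $1$ and $2$ gives $n\Sigma\to J^{-1}$.

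The autocovariances of $\xi_t$ are absolutely summable by (F2). For all but $2h_0$ times $t$, the window around the block of $t$ contains $[t-h_0,t+h_0]$. Hence $E\hat I\to I_\infty$.

By (F4), the variables $|\xi_1+\dots+\xi_k|^2/k$ are uniformly integrable, and so are the entries of $\xi_{W_0}\xi_{T_0}'/h_0$. Truncating these entries at a large fixed level changes $\hat I$ by an arbitrarily small amount in $L^1$. Each $W_0$ is within distance $h_0$ of a bounded number of the others. By (F1), the entries of the truncated version of $\hat I$ have variance $O\{1/M+\beta(h_0)\}$, which tends to zero. Thus $\hat I\to I_\infty$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. \emph{Second International Symposium on Information Theory}, 267--281.
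\item Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. \emph{Biometrika} 94, 443--458.
\item Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. \emph{Biometrika} 81, 351--358.
\item Cooper, A., Simpson, D., Kennedy, L., Forbes, C. and Vehtari, A. (2023). Cross-validatory model selection for Bayesian autoregressions with exogenous regressors. arXiv:2301.08276.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Davydov, Yu. A. (1973). Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18, 312--328.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for general loss functions. arXiv:2206.05887.
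\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\item Kadhem, S. K. (2026). On WAIC for dependent data: a covariance-corrected framework with linear-time complexity. arXiv:2608.14895.
\item Kariya, N. (2026). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Li, Y., Yu, J. and Zeng, T. (2020). Deviance information criterion for latent variable models and misspecified models. \emph{J. Econometrics} 216, 450--493.
\item Nakul, M., Muthukumar, V. and Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.
\item Racine, J. (2000). Consistent cross-validatory model-selection for dependent data: $hv$-block cross-validation. \emph{J. Econometrics} 99, 39--61.
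\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
\item Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting (in Japanese). \emph{Suri-Kagaku} 153, 12--18.
\item Watanabe, S. (2010a). Equations of states in singular statistical estimation. \emph{Neural Networks} 23, 20--34.
\item Watanabe, S. (2010b). Asymptotic learning curve and renormalizable condition in statistical learning theory. arXiv:1001.2957.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\item Zhou, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.
\end{list}

\end{document}
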